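# A Tight Separation between Budget and Verification in Cross-Space Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In cross-space active learning, a graph convolutional network (GCN) produces $T$ instance spaces, and an algorithm requests vertex labels in order to come within $\epsilon$ of the smallest error $\nu^*$ in any of them. Tao, Wu, and Deng (2022) showed that verifiable algorithms can need $\Omega(1/\epsilon)$ labels where budget algorithms need only polylogarithmically many. This paper determines the full size of the separation, up to logarithmic factors. Let $\lambda$ be the VC dimension. Even if the best space is trivial, the cost of verification rises from $1/\epsilon$ to $\lambda/\epsilon$ as $\nu^*$ approaches $\epsilon$, and is $\lambda/\epsilon+\lambda(\nu^*/\epsilon)^2$ from there on. A gap of $\tilde\Omega(d/\epsilon)$ occurs already for linear classifiers in $\mathbb R^d$. We also determine the optimal label complexity of budget algorithms, which improves on the known bound.

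## 1. Introduction

A GCN represents each vertex of a graph in $T$ instance spaces, one for each depth of convolution. All the representations of a vertex share one hidden label. *Cross-space active learning* (CSAL), formulated by Tao et al. (2022), asks for a space and a hypothesis whose error is at most $\nu^*+\epsilon$, where $\nu^*$ is the smallest error over all spaces. The cost is the number of labels requested. There are two kinds of algorithms.

- A *budget algorithm* is told how many labels it may request. It must be accurate whenever that number is large enough.
- A *verifiable algorithm* is told $\epsilon$. It must decide by itself when its hypothesis is accurate enough.

Let $\lambda$ be the VC dimension of the hypothesis class. Let $\lambda^*$ and $\theta^*$ be the VC dimension and the disagreement coefficient in the best space, and let $\rho:=1+\nu^*/\epsilon$. Tao et al. gave a budget algorithm with label complexity $\tilde O(\lambda^*T\theta^*\rho^2)$. Their main theorem says that no verifiable algorithm can match it. The proof gives a lower bound of $\Omega(1/\epsilon)$ on an input with $\nu^*=0$ and $\lambda^*,\theta^*=O(1)$. Their general verifiable upper bound, however, is $\tilde O(\lambda(\nu^*+\epsilon)/\epsilon^2)$. This leaves open whether a verifiable algorithm must pay for the *dimension* of the spaces that it ends up rejecting.

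We answer this question with matching bounds. Define

$$
\Gamma(\lambda,\nu,\epsilon):=\begin{cases}\min\left\{\dfrac{\lambda}{\epsilon},\ \dfrac{\epsilon}{(\epsilon-\nu)^2}\right\}&\text{if }\nu<\epsilon,\\[3mm] \dfrac{\lambda}{\epsilon}+\dfrac{\lambda\nu^2}{\epsilon^2}&\text{if }\nu\ge\epsilon.\end{cases}\tag{1}
$$

Our main result is that, on inputs with $\nu^*\le\nu$ and $\lambda^*=\theta^*=1$, verifiable algorithms need $\Omega(\Gamma)$ labels (Theorem 6.1), and $\tilde O(\Gamma)$ labels suffice (Corollary 5.5).

At $\nu=0$, this recovers the earlier bound and shows that it cannot be improved there. At $\nu=\epsilon$ and $T=2$, a budget algorithm needs $\operatorname{polylog}(1/\epsilon)$ labels regardless of $\lambda$, while verification needs $\Omega(\lambda/\epsilon)$. Up to logarithms, that is the cost of learning the whole class passively. For linear classifiers in $\mathbb R^d$, we obtain a separation of $\operatorname{polylog}(1/\epsilon)$ against $\tilde\Omega(d/\epsilon)$ (Theorem 6.7).

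We also settle the budget side. Define

$$
\Psi(\ell,\theta,\rho,\epsilon):=\ell\rho^2+\ell\cdot\min\Big\{\theta\rho\min\{T,\rho\},\ \frac1\epsilon\Big\}+\min\Big\{T\theta\rho,\ \frac1\epsilon\Big\}.\tag{2}
$$

A budget algorithm can achieve $\tilde O(\Psi(\lambda^*,\theta^*,\rho,\epsilon))$ (Theorem 5.3), and each of the three terms is necessary (Theorem 6.9). For $\nu^*=O(\epsilon)$, this replaces the product $\lambda^*T\theta^*$ by at most the sum $(\lambda^*+T)\theta^*$.

## 2. Cross-Space Active Learning on a GCN

We use the model of Tao et al. (2022), which is built on simple graph convolution (Wu et al., 2019).

**Problem.** Let $G$ be an undirected graph on $V:=[n]$ with a self-loop at every vertex. Let $\mathbf A$ and $\mathbf D$ be its adjacency and degree matrices, and put $\mathbf S:=\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$. Given an $n\times d$ feature matrix $\mathbf X$ and $T\ge2$, define $\mathbf X^{(t)}:=\mathbf S^{t-1}\mathbf X$ for $t\in[T]$.

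A class $\mathbb H$ of functions $\mathbb R^d\to\{-1,1\}$ induces in space $t$ the class

$$\mathbb G_t:=\{\,i\mapsto h(\mathbf X_i^{(t)})\mid h\in\mathbb H\,\}.$$

Let $\mu$ be the uniform measure on $V$. We call $\mu(A)$ the *mass* of $A$. For hidden labels $\mathbf Y\in\{-1,1\}^n$, set

$$\mathrm{er}(g):=\mu(\{i\mid g(i)\ne\mathbf Y_i\}),\qquad \nu^*:=\min_{t\in[T],\,g\in\mathbb G_t}\mathrm{er}(g).$$

Fix any $t^*$ and $g^*\in\mathbb G_{t^*}$ that attain the minimum. An algorithm knows $G,\mathbf X,T,\mathbb H$, requests labels adaptively, and returns some $t$ together with some $g\in\mathbb G_t$. The output is *legal* if $\mathrm{er}(g)\le\nu^*+\epsilon$. Only labels are counted, and computation is unrestricted.

Let $\lambda$ be the VC dimension of $\mathbb H$ on $\mathbb R^d$, and let $\lambda_t\le\lambda$ be that of $\mathbb G_t$. A VC dimension of $0$ is replaced by $1$. Put $\lambda^*:=\lambda_{t^*}$. The notation $\tilde O$ hides factors polylogarithmic in $\lambda T/(\delta\epsilon)$.

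**Two Algorithm Classes.** Below, $\Lambda$ is a function of $\epsilon\in(0,1/2)$, $\delta\in(0,1)$, and the input $(G,\mathbf X,\mathbf Y,T,\mathbb H)$.

**Definition 2.1.** A *budget algorithm* receives $L$ and $\delta$ and makes at most $L$ requests. It has label complexity $\Lambda$ if, for every input, every $\epsilon$ and $\delta$, and every $L\ge\Lambda$, its output is legal with probability at least $1-\delta$.

**Definition 2.2.** A *verifiable algorithm* receives $\epsilon$ and $\delta$. It has label complexity $\Lambda$ if, for every input and every $\epsilon$ and $\delta$, with probability at least $1-\delta$ it stops within $\Lambda$ requests with a legal output.

## 3. Review of Active Learning

**Disagreement Coefficients.** Let $\mathrm{DIS}(r)$ be the set of vertices at which $g^*$ differs from some $g\in\mathbb G_{t^*}$ with $\mu(g\ne g^*)\le r$. For $r>0$, define

$$\theta_{t^*}(r):=\max\Big\{1,\ \sup_{r'>r}\frac{\mu(\mathrm{DIS}(r'))}{r'}\Big\},\qquad\theta^*:=\theta_{t^*}(\nu^*+\epsilon).$$

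By definition, $\theta_{t^*}$ is non-increasing, $\theta_{t^*}(r)\le\max\{1,1/r\}$, and $\theta_{t^*}(r)\le2\theta_{t^*}(2r)$. See Hanneke (2014) for background.

**Covers and Concentration.** We use three standard facts.

**Lemma 3.1** (Sauer, 1972). *A class of VC dimension at most $\ell$ labels $N\ge\ell$ points in at most $(eN/\ell)^\ell$ ways.*

**Lemma 3.2** (Haussler, 1995). *For $\eta\in(0,1]$, a class of VC dimension at most $\ell$ on $V$ has an $\eta$-cover of size at most $e(\ell+1)(2e/\eta)^\ell$. That is, it has a subclass of this size such that each member differs from some member of the subclass on mass at most $\eta$.*

**Lemma 3.3** (Bernstein and Chernoff bounds). *Let $\hat p$ be the average of $m$ independent Bernoulli variables with mean $p$. With probability at least $1-2e^{-\kappa}$, we have $|\hat p-p|\le\sqrt{2p\kappa/m}+\kappa/m$. For $p>0$, we also have $\Pr[\hat p\le p-\sqrt{2p\kappa/m}]\le e^{-\kappa}$.*

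## 4. Related Work

**Active Learning.** Balcan et al. (2010) and Hanneke (2012) showed that finding a good hypothesis can be cheaper than verifying it. Kääriäinen (2006) and Beygelzimer et al. (2009) proved lower bounds of order $\nu^2/\epsilon^2$ and $\lambda\nu^2/\epsilon^2$ for a single space with best error $\nu$. Those bounds concern finding the hypothesis, so they do not separate the two algorithm classes.

Hanneke (2025) attained the leading term $\lambda\nu^2/\epsilon^2$ for every class, with an additional term of at most $\tilde O(\lambda/\epsilon)$. We borrow his idea of isolating noisy regions and sampling them more heavily, and we claim no novelty for that rate. His learner may return a classifier outside the class, which CSAL does not permit, so we give a separate procedure.

The new feature of (2) is its dependence on the $T$ spaces. A union of $T$ classes, each with coefficient $\theta$, can have a coefficient of order $T\theta$. Applying a single-space disagreement bound to the union then costs $\lambda T\theta$, even when $\nu^*=0$.

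**Testing.** Verification is related to active testing (Balcan et al., 2012; Blum & Hu, 2018), whose cost is independent of the VC dimension for some classes. Lower bounds linear or nearly linear in $d$ are known for distribution-free testing of halfspaces (Blais et al., 2021; Chen & Patel, 2022; Chen et al., 2026). There the distribution is unknown to the tester. In CSAL the whole pool is known, and the hard inputs must also be easy for budget algorithms.

**Techniques.** Several of our tools adapt known ideas.

- The weight doubling in Lemma 5.1 follows Clarkson (1995) and Brönnimann and Goodrich (1995).
- Dividing a budget among many learners and then comparing their outputs follows Balcan et al. (2010).
- Codes with large dual distance are a familiar source of testing lower bounds (Ben-Sasson et al., 2005).
- Lemma 6.2 extends the truncated inclusion–exclusion argument of Even et al. (1992).
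- Section 6.2 places pairwise independent predicates on random constraints, as in Benabbas et al. (2012).

## 5. Algorithms

**Notations.** To *probe* a set $W\subseteq V$ with $m$ draws is to draw $m$ independent uniform vertices of $V$ and request the labels of those that lie in $W$. The number $R$ of requests satisfies $\mathbb E e^R\le e^{(e-1)m\mu(W)}$. Hence, with probability at least $1-\delta'$,

$$R\le2m\mu(W)+\ln(1/\delta').\tag{3}$$

### 5.1. A Refinement Procedure

Both of our algorithms repeatedly improve a hypothesis $g_0\in\bigcup_t\mathbb G_t$. Let $M$ be the set of vertices that $g_0$ misclassifies. One request tells whether a vertex is in $M$. The first lemma finds a small region that contains most of the mistakes in every member of a given family.

**Lemma 5.1.** *Let $\mathcal F$ consist of $N\ge1$ sets, each of mass at most $a$, with union $W$. Let $r\ge s>0$. There is a procedure $\mathrm{Cover}(\mathcal F,s)$ that probes $W$ with $m:=\lceil16\ln(2N/\delta')/s\rceil$ draws and returns $\Delta\subseteq W$ with $\mu(\Delta)\le16ar/s$. If $\mu(M)\le r$, then with probability at least $1-\delta'$,*

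$$\mu((D\cap M)\setminus\Delta)\le s\quad\text{for all }D\in\mathcal F.$$

*Proof.* Give each $D\in\mathcal F$ the weight $w(D):=1$, and let $\Phi$ denote the current total weight. Set $\tau:=s/(8r)$. Before the $j$-th draw, define

$$\Delta_j:=\Big\{x\ \Big|\ \sum_{D\ni x}w(D)\ge\tau\Phi\Big\}.$$

If the drawn vertex lies in $(W\cap M)\setminus\Delta_j$, double the weight of every set that contains it. Return the set $\Delta$ of vertices that belong to at least half of $\Delta_1,\dots,\Delta_m$. Markov's inequality gives $\mu(\Delta_j)\le a/\tau$, and then $\mu(\Delta)\le2a/\tau$.

Suppose $\mu(M)\le r$. A draw changes $\Phi$ with probability at most $r$, and then by a factor of at most $1+\tau$. The final total therefore has expectation at most $Ne^{ms/8}$. It is at most $(2N/\delta')e^{ms/8}$ with probability at least $1-\delta'/2$.

Fix $D$ and let $p_j:=\mu((D\cap M)\setminus\Delta_j)$. Draw $j$ multiplies $1/w(D)$ by $1-p_j/2\le e^{-p_j/2}$ in conditional expectation. So $\exp(\frac12\sum_jp_j)/w(D)$ has expectation at most $1$ at the end. With probability at least $1-\delta'/2$, it is at most $2N/\delta'$ for every $D$.

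When both events occur, $w(D)\le\Phi$ yields

$$\tfrac12\sum_jp_j\le2\ln(2N/\delta')+ms/8\le ms/4.$$

A vertex outside $\Delta$ is outside at least half of the $\Delta_j$. Hence $\mu((D\cap M)\setminus\Delta)\le\frac2m\sum_jp_j\le s$. □

We apply the lemma first to whole spaces and then to single hypotheses. Write $D_g:=\{g\ne g_0\}$. Then

$$\mathrm{er}(g)-\mathrm{er}(g_0)=\mu(D_g)-2\mu(D_g\cap M).\tag{4}$$

The procedure below takes parameters $0<\eta\le1/2$, $2\eta\le r\le3$, and $\ell,\theta\ge1$. It uses

$$J:=\lceil\log_2(r/\eta)\rceil,\qquad s_j:=r2^{-j},\qquad\delta':=\delta/(4J+4).$$

Note that $\eta/2<s_J\le\eta$. Let $C_1$ be a sufficiently large constant.

> **Refine**$(g_0,r,\eta,\ell,\theta,\delta)$
>
> 1. Let $B_t:=\{g\in\mathbb G_t\mid\mu(D_g)\le2r\}$ and $R_t:=\bigcup_{g\in B_t}D_g$. Call $t$ *eligible* if $B_t\neq\emptyset$, $\lambda_t\le\ell$, and $\mu(R_t)\le6\theta r$. Let $\mathcal N$ be the union, over eligible $t$, of smallest $(\eta/4)$-covers of $B_t$.
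> 2. $U\leftarrow\mathrm{Cover}(\{R_t\mid t\text{ eligible}\},\eta/16)$.
> 3. For $j\in[J]$, $U_j\leftarrow\mathrm{Cover}(\{D_g\cap U\mid g\in\mathcal N\},s_j)$. Set $U_{J+1}:=U$, and let $P_j:=U_j\setminus\bigcup_{i<j}U_i$ for $j\in[J+1]$.
> 4. For $j\in[J+1]$, probe $P_j$ with $m_j:=\lceil C_1(J+1)^2s_{j-1}\eta^{-2}\ln(2|\mathcal N|/\delta')\rceil$ draws. Let $\hat p_j(g)$ be the fraction of these draws that lie in $D_g\cap M\cap P_j$.
> 5. Return a $g\in\mathcal N$ that minimizes $\mu(D_g)-2\sum_j\hat p_j(g)$.

If no space is eligible, or if some probe is about to violate (3), the procedure returns $g_0$.

**Lemma 5.2.** Refine *always makes at most $\Psi(\ell,\theta,r/\eta,\eta)\cdot\operatorname{polylog}(T/(\delta\eta))$ requests. If $\mathrm{er}(g_0)\le r$, $\lambda^*\le\ell$, and $\theta_{t^*}(r)\le\theta$, its output has error at most $\nu^*+\eta$ with probability at least $1-\delta$.*

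*Proof.* We first bound the cost. Lemma 3.2 gives $\ln|\mathcal N|=O(\ell\log(1/\eta)+\log T)$. Lemma 5.1 gives

$$\mu(U)=O\big(\min\{1,\ T\theta r,\ \theta r^2/\eta\}\big),\qquad\mu(P_j)\le32r^2/s_j\quad(j\le J).$$

Up to factors polylogarithmic in $T/(\delta\eta)$, the costs allowed by (3) are as follows.

- Line 2 costs $\min\{1,T\theta r\}/\eta$.
- Line 3 and the probe of $P_{J+1}$ cost $1+\ell\mu(U)/\eta$.
- Each other probe in Line 4 costs $(\ell s_{j-1}/\eta^2)(r^2/s_j)=2\ell r^2/\eta^2$.

These add up to the stated bound.

Now assume the three conditions. Then $\mu(D_{g^*})\le\mathrm{er}(g_0)+\nu^*\le2r$, so $g^*\in B_{t^*}$. Every member of $B_{t^*}$ is within distance $4r$ of $g^*$. Thus $R_{t^*}\subseteq D_{g^*}\cup\mathrm{DIS}(4r)$ has mass at most $2r+4\theta r\le6\theta r$, and $t^*$ is eligible.

Suppose the $J+1$ calls to Cover succeed. Then every $g\in\mathcal N$ satisfies $\mu((D_g\cap M)\setminus U)\le\eta/16$. The sets $P_j$ partition $U$, and

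$$\mu(D_g\cap M\cap P_j)\le s_{j-1}.$$

For $j=1$, this holds because $\mu(M)\le r$. For $j>1$, it holds because $P_j\subseteq U\setminus U_{j-1}$.

By Lemma 3.3, for each $j$, with probability at least $1-\delta'$ all the estimates $\hat p_j(g)$ are accurate to within $\eta/(16(J+1))$. Line 5 then estimates (4) to within $\eta/4$ for every $g\in\mathcal N$. Some member of $\mathcal N$ has error at most $\nu^*+\eta/4$, so the output has error at most $\nu^*+3\eta/4$.

Including the $2J+2$ uses of (3), there are $4J+4$ failure events, each of probability at most $\delta'$. □

### 5.2. A Budget Algorithm

For positive integers $a,b,c,\ell$, define $\mathrm{Chain}(a,b,c,\ell)$ as follows. Start from any $g\in\bigcup_t\mathbb G_t$. For $\eta=2^{-1},2^{-2},\dots,2^{-b}$, set

$$g\leftarrow\mathrm{Refine}\big(g,\ 2^{2-a}+2\eta,\ \eta,\ \ell,\ 2^c,\ \delta/(2b)\big).$$

Lemma 5.2 gives an explicit bound on the cost of Chain. Since the right parameters are unknown, we list all triples $(a_j,b_j,c_j)$ of positive integers in non-decreasing order of their largest entry.

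> **Budget**$(L,\delta)$
>
> 1. Let $f$ be any member of $\bigcup_t\mathbb G_t$.
> 2. For $j=1,2,\dots$, while $L_j:=\lfloor L/(4j^2)\rfloor\ge1$:
>    - Let $\ell$ be the largest positive integer for which the cost bound of $\mathrm{Chain}(a_j,b_j,c_j,\ell)$ is at most $L_j$. If there is none, skip $j$. Otherwise, run this chain to get $g_j$.
>    - If $g_j\ne f$, request the labels of $L_j$ independent uniform vertices of $\{g_j\ne f\}$. Replace $f$ by $g_j$ if $g_j$ is correct on a fraction greater than $1/2+w_j$, where $w_j:=\sqrt{\ln(8j^2/\delta)/(2L_j)}$.
> 3. Return $f$.

**Theorem 5.3.** Budget *has label complexity $\Psi(\lambda^*,\theta^*,\rho,\epsilon)\cdot\operatorname{polylog}(T/(\delta\epsilon))$, where $\rho=1+\nu^*/\epsilon$.*

Note that $\Psi(\lambda^*,\theta^*,\rho,\epsilon)\le2\lambda^*\theta^*\rho^2+T\theta^*\rho$. The theorem therefore implies the budget bound of Tao et al. (2022).

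*Proof.* The total cost is at most $\sum_j2L_j<L$. Choose $j$ such that

$$2^{2-a_j}\in[\nu^*+\epsilon,\,2(\nu^*+\epsilon)],\qquad2^{-b_j}\in(\epsilon/4,\epsilon/2],\qquad2^{c_j}\in[\theta^*,2\theta^*].$$

Then $j=O(\log^3(1/\epsilon))$, and every call to Refine in this chain has $r/\eta\le10\rho$. Multiplying the arguments of $\Psi$ by constants changes it by at most a constant factor. Hence, when $L$ reaches the stated bound, round $j$ uses some $\ell\ge\lambda^*$ and has $w_j\le1/(32\rho)$.

By Lemma 5.2 and induction, with probability at least $1-\delta/2$, each call in this chain starts with error at most $\nu^*+2\eta$ and ends with error at most $\nu^*+\eta$. In that case, $\mathrm{er}(g_j)\le\nu^*+\epsilon/2$.

By Hoeffding's inequality, with probability at least $1-\delta/2$, the fraction observed in every round $i$ is within $w_i$ of its mean. Then no replacement increases $\mathrm{er}(f)$. If $f$ is kept in round $j$, we have

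$$\mathrm{er}(f)-\mathrm{er}(g_j)\le4w_j\,\mu(f\ne g_j)\le4w_j\big(\mathrm{er}(f)+\mathrm{er}(g_j)\big).$$

This gives $\mathrm{er}(f)-\mathrm{er}(g_j)\le16w_j\,\mathrm{er}(g_j)\le\epsilon/2$. So $f$ is legal from the end of round $j$ onward. □

### 5.3. A Verifiable Algorithm

There are two ways to certify a hypothesis. One is to rule out all substantially better competitors. The other is to show that its error is at most $\epsilon$. Our algorithm tries both.

**Theorem 5.4.** *There is a verifiable algorithm with label complexity $\tilde O(\lambda\rho^2+\lambda/\epsilon)$. If $\zeta:=\epsilon-\nu^*>0$, its label complexity is also*

$$\tilde O\big(\Psi(\lambda^*,\theta^*,\epsilon/\zeta,\zeta)+\epsilon/\zeta^2\big).\tag{5}$$

*Proof.* Alternate the requests of the following two procedures, and return the output of the one that stops first.

*Procedure I.* Let $b:=\lceil\log_2(1/\epsilon)\rceil$, and start from any $g\in\bigcup_t\mathbb G_t$. For $\eta=2^{-1},\dots,2^{-b}$, compute the empirical error $\hat e$ of $g$ on $O(\log(2b/\delta)/\eta)$ uniform vertices. By Lemma 3.3, $|\hat e-\mathrm{er}(g)|\le\mathrm{er}(g)/2+\eta$ with probability at least $1-\delta/(8b)$. Set $r:=\min\{1,2\hat e+2\eta\}$ and

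$$g\leftarrow\mathrm{Refine}(g,r,\eta,\lambda,1/\eta,\delta/(8b)).$$

When the estimate is accurate, $\mathrm{er}(g)\le r\le3\,\mathrm{er}(g)+4\eta$ before the call. By induction, $r=O(\nu^*+\eta)$ and Lemma 5.2 applies. With probability at least $1-\delta/4$, the output is legal and the cost is $\tilde O(\lambda\rho^2+\lambda/\epsilon)$.

*Procedure II.* For $j=1,2,\dots$, put $L:=2^j$ and $\kappa:=\ln(8j^2/\delta)$. Obtain $g$ from Budget$(L,\delta/4)$, and compute its empirical error $\hat e$ on $L$ fresh uniform vertices. Stop with $g$ if $\hat e\le\epsilon-\sqrt{2\epsilon\kappa/L}$.

If $\mathrm{er}(g)>\epsilon$, then $\hat e$ stochastically dominates an average of Bernoulli variables with mean $\epsilon$. By Lemma 3.3, the probability of ever stopping with such a $g$ is at most $\sum_j\delta/(8j^2)\le\delta/4$. This proves the first bound.

For (5), we may assume $\zeta\ge\epsilon/\sqrt\lambda$, since otherwise the first bound implies it. Logarithms of $1/\zeta$ are then absorbed by $\tilde O$. Apply Theorem 5.3 with accuracy $\zeta/2$. As $\nu^*+\zeta/2=(\nu^*+\epsilon)/2$, the relevant disagreement coefficient is at most $2\theta^*$. Also, $1+\nu^*/(\zeta/2)\le2\epsilon/\zeta$.

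Hence, for some $L$ of order (5), we have $\mathrm{er}(g)\le\epsilon-\zeta/2$ with probability at least $1-\delta/4$. We may take $L$ to exceed a large multiple of $\epsilon\kappa/\zeta^2$. Lemma 3.3 then shows that the stopping test passes with probability at least $1-\delta/4$. The four failure probabilities sum to $\delta$. □

**Corollary 5.5.** *On inputs with $\nu^*\le\nu$ and $\lambda^*,\theta^*=O(1)$, the algorithm has label complexity $\tilde O(\Gamma(\lambda,\nu,\epsilon))$.*

*Proof.* On these inputs, the $\Psi$ term of (5) is $O(\epsilon^2/\zeta^2+1/\zeta)=O(\epsilon/\zeta^2)$. The two bounds of Theorem 5.4 thus give $\tilde O(\Gamma(\lambda,\nu^*,\epsilon))$, and $\Gamma$ is non-decreasing in $\nu$. □

## 6. Hardness of Verification in CSAL

Section 6.1 proves the main separation, and Section 6.2 carries it over to linear classifiers. Section 6.3 reuses the constructions to show that Theorem 5.3 is tight. Throughout, $C$ is a sufficiently large absolute constant, $T\ge2$ is arbitrary, and $\delta\le1/4$.

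### 6.1. Separation between Budget and Verification

**Theorem 6.1.** *Let $\lambda\ge C$, $0<\epsilon\le1/C$, and $0\le\nu\le1/C$. Every verifiable algorithm has label complexity $\Omega(\Gamma(\lambda,\nu,\epsilon))$ on some input with VC dimension at most $\lambda$, $\nu^*\le\nu$, and $\lambda^*=\theta^*=1$.*

The proof hides a codeword in the labels of space 1. If a codeword is present, space 1 is best. If the labels come from a random word, space 2 is best. Any $\Theta(\lambda)$ symbols of the codeword look random, and reading one symbol takes $\Theta(1/\epsilon)$ requests. The main task is to show that these two costs multiply, although an algorithm may gather partial information about all the symbols.

**A Problem of Distinguishing Distributions.** Consider a set of elements divided into $m$ rows, and a hidden word $Z\in\Sigma^m$. Given $Z$, the rows are labeled independently, and the distribution of the labels in row $i$ depends only on $Z_i$. We compare two laws.

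- Under the *free law*, $Z$ is uniform.
- Under a *coded law*, $Z$ is $k$-wise uniform: any $k$ of its coordinates are independent and uniform.

The *advantage* of an algorithm between two laws is the absolute difference of its acceptance probabilities. To bound it, we may assume that the algorithm is deterministic and never repeats a request.

Fix a transcript that has positive probability under the free law. Let $f_i(z)$ be the probability, given $Z_i=z$, that the requested elements of row $i$ carry the observed labels. Let $\bar f_i$ be the average of $f_i$ over $\Sigma$. Define

$$u_i:=f_i/\bar f_i-1,\qquad a_i:=\max_zu_i(z),\qquad\xi:=\sum_i\min\{1,a_i\}.$$

We call $\xi$ the *exposure* of the transcript.

**Lemma 6.2.** *For $k\ge2$, the advantage between the free law and a coded law is at most $50\,\mathbb E_{\rm free}[\xi]/k+2^{-k}$.*

*Proof.* The ratio of the coded probability of a transcript to its free probability is $\mathbb E_{\rm coded}\prod_i(1+u_i(Z_i))$. We show that this is at least $1-2^{-k}$ whenever $\xi\le k/50$. The lemma then follows from Markov's inequality.

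Let $I:=\{i\mid a_i\ge1\}$ and $j:=\lceil k/2\rceil$. Since $|I|\le k/50$, we have $|I|+j\le k$. Fix $Z$ and write $u_i$ for $u_i(Z_i)$. Apply Taylor's theorem to $x\mapsto\prod_{i\notin I}(1+xu_i)$. For some $\omega\in[0,1]$,

$$\prod_{i\notin I}(1+u_i)=\sum_{|S|<j}\ \prod_{i\in S}u_i+\sum_{|S|=j}\ \prod_{i\in S}u_i\prod_{i\notin I\cup S}(1+\omega u_i),$$

where $S$ ranges over subsets of $[m]\setminus I$. Since $0\le1+\omega u_i\le e^{a_i}$, the second sum is at most $e^\xi\sum_{|S|=j}\prod_{i\in S}|u_i|$ in absolute value.

Multiply by the non-negative factor $\prod_{i\in I}(1+u_i)$ and take expectations. Each resulting term involves at most $k$ coordinates, so it factorizes. Every $u_i$ has mean zero. Hence the first sum contributes exactly $1$, and $\mathbb E|u_i|=2\,\mathbb E\max\{u_i,0\}\le2a_i$. The second sum contributes, in absolute value, at most

$$e^\xi\frac{(2\xi)^j}{j!}\le e^{k/50}\Big(\frac{4e}{50}\Big)^{k/2}\le2^{-k}.\qquad\square$$

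A *grid* is a set $[m]\times\Sigma$ in which $(i,z)$ is positive if and only if $z=Z_i$. Write $q:=|\Sigma|$.

**Lemma 6.3.** *On a grid under the free law, $Q$ requests find at most $4Q/q$ positive elements in expectation. Their advantage between the free law and a coded law is at most $300Q/(kq)+2^{-k}$.*

*Proof.* A request in a row with fewer than $q/2$ earlier requests finds a new positive element with probability at most $2/q$. At most $2Q/q$ rows receive $q/2$ or more requests. This proves the first claim.

A row with $n_i$ requests, all negative, has $a_i=n_i/(q-n_i)$, so $\min\{1,a_i\}\le2n_i/q$. Every other row adds at most $1$ to $\xi$. Thus $\mathbb E_{\rm free}[\xi]\le6Q/q$, and Lemma 6.2 applies. □

Our coded laws come from the Gilbert–Varshamov construction. For a prime power $q$ and $m\ge2k$, there is a linear code $\mathcal C\subseteq\mathbb F_q^m$ whose uniform element is $k$-wise uniform and which satisfies

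$$|\mathcal C|\le(emq/k)^k.\tag{6}$$

To see this, take the least $b$ with $q^b>\binom m{k-1}q^{k-1}$. Choose $v_1,\dots,v_m\in\mathbb F_q^b$ greedily, each outside the span of any $k-1$ or fewer earlier vectors. Then let $\mathcal C:=\{(\langle w,v_i\rangle)_{i}\mid w\in\mathbb F_q^b\}$.

A *gadget* consists of a finite set $W$, a family $\mathcal F$ of subsets of $W$ that includes $\emptyset$, and two distributions $\mathcal P_0,\mathcal P_1$ on labelings of $W$. It is *$Q$-hard* if $Q$ requests give advantage at most $1/10$ between $\mathcal P_0$ and $\mathcal P_1$. Below, $c_0>0$ is a sufficiently small absolute constant.

**Lemma 6.4** (Sparse gadget). *Let $k$ and $q$ exceed an absolute constant, with $q$ a power of two. Let $m:=128k$ and $100/\sqrt m\le\gamma\le1/2$. There is a $(c_0q/\gamma^2)$-hard gadget with $|W|=mq/2$, whose sets have size at most $m$, such that:*

1. *Under $\mathcal P_0$, at most $(1-\gamma/2)m/2$ elements are positive, and at most a $1/16$ fraction of each non-empty $A\in\mathcal F$ is positive.*
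2. *Under $\mathcal P_1$, the positive elements form a member of $\mathcal F$ of size at least $(1-\gamma/4)m/2$.*

*Proof.* Let $\Sigma'$ consist of half of $\Sigma:=\mathbb F_q$, and let $W:=[m]\times\Sigma'$. For a word $z$, put $A_z:=\{(i,z_i)\mid z_i\in\Sigma'\}$. The positive set is $A_Z$. With $\mathcal C$ from (6), let

$$\mathcal F:=\{\emptyset\}\cup\{A_z\mid z\in\mathcal C,\ |A_z|\ge(1-\gamma/4)m/2\}.$$

Define a third, *thinned* law, in which the $Z_i$ are independent and each symbol of $\Sigma'$ has probability $(1-\gamma)/q$. Let $\mathcal P_0$ be the thinned law conditioned on Property 1. Let $\mathcal P_1$ be the coded law conditioned on Property 2.

*The conditioning.* Under both laws, $|A_Z|$ has variance at most $m/4$. By Chebyshev's inequality, each size condition fails with probability at most $16/(\gamma^2m)<0.01$. A non-empty $A\in\mathcal F$ has at least $32k$ elements, all in different rows. Under the thinned law, some such $A$ contains $2k$ or more positive elements with probability at most

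$$(128eq)^k\binom m{2k}q^{-2k}\le(128\cdot64^2e^3/q)^k<0.01.$$

So the conditioning changes any advantage by at most $0.03$.

*Coded against free.* Let $Q\le c_0q/\gamma^2$. Then $Q\le c_0qm/10^4$. Since $W$ is part of a grid, Lemma 6.3 bounds the advantage by $0.01$.

*Free against thinned.* Once a positive element has been found in a row, the rest of that row is negative under both laws. Consider a new request in any other row, with $n_i<q/2$ earlier requests there. Under the free and thinned laws, it is positive with probability

$$\alpha=\frac1{q-n_i}\qquad\text{and}\qquad\alpha'=\frac1{q/(1-\gamma)-n_i},$$

respectively. We have $1/q\le\alpha\le2/q$ and $0\le\alpha-\alpha'=\alpha\alpha'q\gamma/(1-\gamma)\le8\gamma/q$. The Kullback–Leibler divergence of this answer is at most

$$\frac{(\alpha-\alpha')^2}{\alpha(1-\alpha)}\le\frac{128\gamma^2}q.$$

By the chain rule and Pinsker's inequality, the advantage is at most $8\sqrt{c_0}\le0.03$.

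The three contributions sum to less than $1/10$. □

**Lemma 6.5** (Dense gadget). *Let $k$ exceed an absolute constant, and let $0<\gamma\le1/2$. There is a $(c_0k/\gamma^2)$-hard gadget, with $\mathcal F$ of VC dimension at most $4000k$, such that:*

1. *Under $\mathcal P_0$, the labels in every $A\in\mathcal F$ sum to at most $\gamma|W|/8$.*
2. *Under $\mathcal P_1$, the labels in some $A\in\mathcal F$ sum to at least $3\gamma|W|/8$.*

*Proof.* See Appendix A. □

**From Verification to Distinguishing.** From now on, we identify a hypothesis with the set that it labels positive. The next proposition turns gadgets into GCN inputs.

**Proposition 6.6.** *Take a finite set of elements with positive rational masses that sum to $1$. Let $\mathcal F_1,\dots,\mathcal F_T$ be families of subsets, each including $\emptyset$ and having VC dimension at most $\lambda$, where $\lambda\ge1$. Replace each element by a number of vertices proportional to its mass, for any feasible total $n\ge4$. Then there are a cycle $G$, features $\mathbf X$, and a class $\mathbb H$ of VC dimension at most $\lambda$ such that $\mathbb G_t=\mathcal F_t$ for all $t$.*

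*Proof.* See Appendix B. □

All copies of an element receive its label, so a request for a copy is a request for the element. In particular, $n$ can be arbitrarily larger than our lower bounds.

If $Y^+$ is the set of positive elements, define

$$\mathrm{gain}(A):=\mu(A\cap Y^+)-\mu(A\setminus Y^+).$$

Then $\mathrm{er}(A)=\mu(Y^+)-\mathrm{gain}(A)$. An output is legal exactly when its gain is within $\epsilon$ of the largest gain.

*Proof of Theorem 6.1.* All our inputs have three parts: a set $W$ of equal-mass elements with total mass at most $1/2$, a positive element $v$ of small mass $\sigma$, and a negative element that carries the remaining mass. All masses are chosen to be rational. Space 1 has a family $\mathcal F$ on $W$. Space 2 has $\{\emptyset,\{v\}\}$, and every further space has $\{\emptyset\}$.

Call a labeling *easy* if every member of $\mathcal F$ has gain less than $\sigma$ and the positive elements of $W$ have mass at most $\nu$. For an easy labeling, $\{v\}$ in space 2 is the unique optimum, $\nu^*\le\nu$, and $\lambda^*=\theta^*=1$.

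In each of three constructions, suppose that a verifiable algorithm $\mathcal A$ has label complexity at most $Q$ on all easy labelings.

*Construction 1: any $\nu$.* This is essentially the argument of Tao et al. (2022). Let $W$ have $N:=\lfloor1/(6\epsilon)\rfloor$ elements, each of mass $p\in(2\epsilon,3\epsilon)$. Let $\mathcal F$ consist of $\emptyset$ and the singletons, and take $\sigma<\epsilon$.

The labeling in which all of $W$ is negative is easy. On it, with probability at least $3/4$, $\mathcal A$ stops within $Q$ requests and returns $\emptyset$ or $\{v\}$. If $Q\le N/4$, some element of $W$ is among the first $Q$ requests with probability at most $1/4$. Make that element positive. With probability at least $1/2$, $\mathcal A$ still returns $\emptyset$ or $\{v\}$, and both are now illegal. Hence $Q=\Omega(1/\epsilon)$. This proves the theorem for $\nu<7\epsilon/8$.

*Construction 2: $\nu\ge7\epsilon/8$.* Use the sparse gadget with

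$$k:=\lfloor\lambda/128\rfloor,\qquad\gamma:=\max\{100/\sqrt m,\ 4(1-\nu/\epsilon)\},$$

and with $q$ the largest power of two that is at most $1/(4\epsilon)$. Its VC dimension is at most $m\le\lambda$. Since $1-\gamma/2<(1-\gamma/4)^2$, we can give each element of $W$ a mass $x$ such that

$$p:=(1-\gamma/4)\frac{mx}2>\epsilon\qquad\text{and}\qquad(1-\gamma/2)\frac{mx}2\le(1-\gamma/4)\epsilon\le\nu.$$

Then $mx<4\epsilon$, so $\mu(W)\le1/2$. Take $0<\sigma<p-\epsilon$.

Every labeling from $\mathcal P_0$ is easy. Under $\mathcal P_1$, a legal output has gain at least $p-\epsilon>\sigma$. It is therefore a non-empty member of $\mathcal F$, and more than half of it is positive.

Consider the following distinguisher.

> 1. Run $\mathcal A$ for at most $Q$ requests. Reject if it has not stopped.
> 2. Accept if its output is $\emptyset$ or $\{v\}$.
> 3. Otherwise, request four independent uniform elements of the output. Accept if and only if all four are negative.

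Under $\mathcal P_0$, it accepts with probability at least $3/4-4/16=1/2$. Under $\mathcal P_1$, it accepts with probability at most $1/4+1/16$. The advantage exceeds $1/10$, so $Q+4>c_0q/\gamma^2$. This gives $Q=\Omega(\Gamma)$ for $\nu<\epsilon$, and $Q=\Omega(\lambda/\epsilon)$ for $\nu\ge\epsilon$.

*Construction 3: $\nu\ge64\epsilon$.* Use the dense gadget with $k:=\lfloor\lambda/4000\rfloor$, total mass $w\in[\nu/2,\nu]$, and $\gamma:=16\epsilon/w$. Take $\sigma\in(3\epsilon,5\epsilon)$.

Under $\mathcal P_0$, all gains in space 1 are at most $2\epsilon$. The labeling is easy, and $\{v\}$ is the only legal output. Under $\mathcal P_1$, some gain is at least $6\epsilon$, so $\{v\}$ is illegal. Accepting when $\mathcal A$ returns $\{v\}$ within $Q$ requests gives advantage at least $1/2$. Thus $Q>c_0k/\gamma^2=\Omega(\lambda\nu^2/\epsilon^2)$.

For $\nu<64\epsilon$, the term $\lambda\nu^2/\epsilon^2$ is $O(\lambda/\epsilon)$. The three constructions therefore cover every case of (1). □

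### 6.2. Separation for Linear Classifiers

The class in Theorem 6.1 was designed for the proof. With the standard linear classifier, a gap of order $\lambda/\epsilon$ remains, at the price of logarithmic factors in the bound and in $\nu^*$.

**Theorem 6.7.** *Let $\epsilon\le1/C$ and $d\ge C\log^8(1/\epsilon)$, and let $\mathbb H$ be the class of affine halfspaces in $\mathbb R^d$. Every verifiable algorithm has label complexity*

$$\Omega\Big(\frac d{\epsilon\log^9(1/\epsilon)}\Big)$$

*on some input with $\nu^*=O(\epsilon\log(1/\epsilon))$ and $\lambda^*,\theta^*\le2$.*

For $T=2$, Theorem 5.3 needs only $\operatorname{polylog}(1/(\delta\epsilon))$ labels on such inputs. Theorem 5.4 needs $\tilde O(d/\epsilon)$, so the lower bound is nearly tight.

Let $s$ be the largest integer with $2^s\le1/(8\epsilon)$, and set

$$m:=64sd,\qquad k:=\lfloor d/(2000^2s^8)\rfloor.$$

Let $\mathcal K\subseteq\mathbb F_2^s$ be the row space of a $\lceil\log_2(s+1)\rceil\times s$ matrix with distinct non-zero columns. Then $|\mathcal K|\le2s$, and every non-zero word of $\mathcal K^\perp$ has weight at least $3$. Our alphabet is the set of cosets $\Sigma:=\mathbb F_2^s/\mathcal K$, of size $q\ge2^s/(2s)$.

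**Proposition 6.8.** *There is a map $\pi:[m]\times[s]\to[d]$ such that, for uniform $w\in\mathbb F_2^d$, the cosets $Z_i:=(w_{\pi(i,1)},\dots,w_{\pi(i,s)})+\mathcal K$ are $k$-wise uniform.*

*Proof.* See Appendix C. □

*Proof of Theorem 6.7.* For each $i\in[m]$ and $y\in\mathbb F_2^s$, create a vertex in row $i$ with feature vector

$$x_{i,y}:=\sum_{l=1}^s(-1)^{y_l}\mathbf e_{\pi(i,l)},$$

where $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis. This vertex is positive if and only if $y\in Z_i$. These vertices form a grid in which each element has $|\mathcal K|$ copies. Add a set $P$ of $m/2$ positive vertices and a set $P'$ of $m/2$ negative vertices, all with feature $\mathbf e_1$. Let $G$ consist of one clique on $P$ and one on $V\setminus P$.

The *score* of a hypothesis is the sum of the labels in its positive set, which is $n$ times its gain. Since $n=m(2^s+1)$, we have $\epsilon n\le m/4$. So a legal output has a score within $m/4$ of the best.

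*Spaces $t\ge2$.* Convolution replaces each feature by the mean of its clique. The $x_{i,y}$ sum to zero, so the two means differ. Hence $\mathbb G_t=\{\emptyset,P,V\setminus P,V\}$. Its best member is $P$, with score $m/2$. Its VC dimension is $2$, and its disagreement coefficient at $P$ is at most $1/(1-\mu(P))\le2$.

*Space 1 under the coded law.* In space 1, $P\cup P'$ contributes zero to every score. Let $\bar w:=((-1)^{w_j})_{j\in[d]}$. The halfspace $\langle\bar w,x\rangle\ge s-1$ contains exactly one vertex of row $i$, namely the one with $y=(w_{\pi(i,l)})_l$. That vertex is positive, so the halfspace has score $m$. Every legal output therefore lies in space 1.

*Space 1 under the free law.* Fix a halfspace. A row contributes at most $2s$ to its score. The contribution can be positive only if the halfspace contains fewer than $4s$ vertices of the row and one of them lies in $Z_i$. This has probability at most $4s/q\le8s^22^{-s}$, independently across rows.

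A score of $m/4$ requires at least $8d$ such rows. For large $s$, this has probability at most

$$\binom m{8d}(8s^22^{-s})^{8d}\le(64es^32^{-s})^{8d}\le2^{-4sd}.$$

By Lemma 3.1, halfspaces label the row vertices in at most $(64es2^s)^{d+1}\le2^{2sd}$ ways. So, with probability at least $1-2^{-2sd}$, every score in space 1 is less than $m/4$. In that event, no output in space 1 is legal, $\lambda^*,\theta^*\le2$, and $\nu^*=m|\mathcal K|/n\le32s\epsilon$.

Suppose the label complexity is at most $Q$ on all inputs in this event. Accept when the algorithm stops within $Q$ requests in a space $t\ge2$. The advantage between the two laws is at least $1/2-2^{-2sd}$. Lemma 6.3 gives $Q=\Omega(kq)=\Omega(d/(\epsilon s^9))$. □

### 6.3. Tightness of Theorem 5.3

**Theorem 6.9.** *Let $\lambda,\theta\ge C$, $\nu\ge0$, and $\epsilon>0$ satisfy $\theta(\nu+\epsilon)\le1$. Every budget algorithm, and every verifiable algorithm, has label complexity $\Omega(\Psi(\lambda,\theta,1+\nu/\epsilon,\epsilon))$ on some input with VC dimension at most $\lambda$, $\nu^*\le\nu$, and $\theta^*\le\theta$.*

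The condition $\theta(\nu+\epsilon)\le1$ reflects the general bound $\theta_{t^*}(r)\le1/r$ for $r\le1$.

*Proof.* In this proof, write $\rho:=1+\nu/\epsilon$. Suppose the label complexity is at most $Q$ on all such inputs. By fixing the budget or by truncation, we get an algorithm that makes at most $Q$ requests and is correct on each of them with probability at least $3/4$.

We build inputs with Proposition 6.6. If $\nu>0$, include a positive element of mass in $[\nu/4,\nu/2]$ that belongs to no hypothesis. Then $\nu^*+\epsilon\ge\rho\epsilon/4$. In each space, the union of all hypotheses will have mass at most $\theta\rho\epsilon/4$, which ensures $\theta^*\le\theta$. Any other errors of the optimum will have mass at most $\nu/2$, which ensures $\nu^*\le\nu$. A negative element carries the unused mass, and every family includes $\emptyset$. Fix a rational $p\in(2.5\epsilon,3\epsilon)$.

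*(a) Finding one element.* Take $N:=\min\{T\lfloor\theta\rho/12\rfloor,\lfloor1/(6\epsilon)\rfloor\}$ elements of mass $p$. Distribute their singletons among the spaces, at most $\theta\rho/12$ to each. Make one uniformly chosen element positive. Its singleton is the only legal output, and the algorithm returns it with probability at most $(Q+1)/N$. Hence $Q=\Omega(\min\{T\theta\rho,1/\epsilon\})$.

*(b) Learning one space.* Take a grid with $\lambda$ rows, $q:=\lfloor\theta\rho/12\rfloor$, and elements of mass $p/\lambda$, labeled by the free law. Space 1 contains all sets with exactly one element in each row. A legal output has positive gain, so it contains more than $\lambda/2$ positive elements. Requesting the elements of the output as well, Lemma 6.3 gives $3\lambda/8\le4(Q+\lambda)/q$. Hence $Q=\Omega(\lambda\theta\rho)$.

Parts (a) and (b) prove the theorem when $\nu<256\epsilon$. Assume from now on that $\nu\ge256\epsilon$.

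*(c) Choosing among gadgets.* Place disjoint copies of a $Q_0$-hard gadget in spaces $1,\dots,K$, where $K\ge2$, and label them independently. Suppose that, whenever copy $t$ follows $\mathcal P_1$ and the others follow $\mathcal P_0$, all legal outputs lie in space $t$. We claim that $Q>KQ_0/8$.

Assume otherwise, and let all copies follow $\mathcal P_0$. For a uniform $t\in[K]$, the output lies in space $t$ with probability at most $1/2$. Copy $t$ receives more than $Q_0$ requests with probability at most $1/8$. So, for some $t$, neither happens with probability at least $3/8$. This event can be detected with $Q_0$ requests to copy $t$, by simulating the other copies. It thus has probability at least $3/8-1/10>1/4$ when copy $t$ follows $\mathcal P_1$. This contradicts correctness and proves the claim.

Apply the claim to the sparse gadget with $k:=\lfloor\lambda/128\rfloor$, $\gamma:=100/\sqrt m$, a power of two $q\in(\theta\rho/24,\theta\rho/12]$, and elements of mass $p/m$. Use

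$$K:=\min\big\{T,\ \lfloor\nu/(6\epsilon)\rfloor,\ \lfloor2/(\theta\rho\epsilon)\rfloor\big\}\ge2$$

copies. Each has mass at most $\theta\rho\epsilon/4$, so together they have mass at most $1/2$. Their positive elements have mass at most $Kp\le\nu/2$. Gains are at most $0$ under $\mathcal P_0$, while some gain is at least $7p/16>\epsilon$ under $\mathcal P_1$. As $Q_0=\Omega(\lambda\theta\rho)$, we obtain

$$Q=\Omega(K\lambda\theta\rho)=\Omega\big(\lambda\min\{\theta\rho\min\{T,\rho\},\ 1/\epsilon\}\big).$$

Finally, apply the claim to two dense gadgets with $k:=\lfloor\lambda/4000\rfloor$, each of mass $w\in[\nu/8,\nu/4]$, and with $\gamma:=16\epsilon/w$. The best gain of a copy is at most $2\epsilon$ under $\mathcal P_0$ and at least $6\epsilon$ under $\mathcal P_1$. This gives $Q=\Omega(\lambda\rho^2)$, the remaining term of (2). □

## Appendix

### A. Proof of Lemma 6.5

Set $m:=4000k$, and take the binary code $\mathcal C$ of (6), written over $\Sigma=\{-1,1\}$. Let $W$ have $m$ rows of $b$ elements each. Given $Z$, the labels are independent, and those in row $i$ have mean $\gamma Z_i$. For $z\in\mathcal C$, let $A_z$ be the union of the rows with $z_i=1$. The family $\mathcal F:=\{\emptyset\}\cup\{A_z\mid z\in\mathcal C\}$ consists of unions of rows, so its VC dimension is at most $m$.

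Consider three events.

- $E_1$: for every $i$, the labels of row $i$ sum to within $\gamma b/100$ of $\gamma bZ_i$. For large $b$, this has probability at least $0.99$ under both laws.
- $E_2$: $|\sum_iZ_i|\le m/10$. By Chebyshev's inequality, this has probability at least $1-100/m\ge0.99$ under both laws.
- $E_3$: $\langle z,Z\rangle\le m/10$ for all $z\in\mathcal C$. Under the free law, Hoeffding's inequality bounds the failure probability by $(8000e)^ke^{-m/200}<0.01$.

Let $\mathcal P_0$ be the free law conditioned on $E_1\cap E_2\cap E_3$. Let $\mathcal P_1$ be the coded law conditioned on $E_1\cap E_2$. On $E_1$, the labels in $A_z$ sum to within $\gamma|W|/100$ of

$$\frac{\gamma b}2\Big(\sum_iZ_i+\langle z,Z\rangle\Big).$$

The sum is therefore at most $0.11\gamma|W|$ under $\mathcal P_0$. Under $\mathcal P_1$, it is at least $0.44\gamma|W|$ for $z=Z$. This proves both properties.

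It remains to prove hardness. Consider an algorithm with $Q\le c_0k/\gamma^2$ requests under the free law. Let $N_i$ be the number of its requests in row $i$, and let $S_i$ be the sum of the labels seen there. Then

$$u_i(z)=z\tanh(S_i\operatorname{artanh}\gamma),\qquad\text{so}\qquad a_i\le2\gamma|S_i|.$$

Given $Z$, the variable $S_i-\gamma Z_iN_i$ is the final value of a martingale. Each request in row $i$ adds conditional variance at most $1$, and the other requests add none. Hence $\mathbb E|S_i|\le\gamma\,\mathbb EN_i+\sqrt{\mathbb EN_i}$. By the Cauchy–Schwarz inequality,

$$\mathbb E\xi\le2\gamma\big(\gamma Q+\sqrt{mQ}\big)\le2\big(c_0+\sqrt{4000c_0}\big)k.$$

For small $c_0$ and large $k$, Lemma 6.2 bounds the advantage between the free and coded laws by $0.05$. The conditioning adds at most $0.05$. □

### B. Proof of Proposition 6.6

Arrange the $n$ vertices in a cycle with self-loops, so that $\mathbf S=\mathbf A/3$. Let $\mathbf X_i:=(\cos(2\pi i/n),\sin(2\pi i/n))$. Then

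$$\mathbf S\mathbf X=\alpha\mathbf X,\qquad\text{where }\alpha:=\frac{1+2\cos(2\pi/n)}3\in(0,1).$$

Space $t$ thus consists of $n$ distinct points on the circle of radius $\alpha^{t-1}$, and different spaces are disjoint.

For each $t\in[T]$ and $A\in\mathcal F_t$, put into $\mathbb H$ the function that is positive exactly at the points $\mathbf X_i^{(t)}$ with $i$ a copy of an element of $A$. This function induces $A$ in space $t$ and $\emptyset$ in every other space. Hence $\mathbb G_t=\mathcal F_t$.

A non-empty set shattered by $\mathbb H$ is labeled entirely positive by some hypothesis. It therefore lies in a single space $t$, where it is shattered by $\mathcal F_t$. Its size is at most $\lambda$. □

### C. Proof of Proposition 6.8

Choose all values of $\pi$ independently and uniformly from $[d]$. Fix a set $S$ of $j\le k$ rows. The linear map $w\mapsto(Z_i)_{i\in S}$ has a uniform output exactly when it is onto. If it is not onto, there are words $y^{(i)}\in\mathcal K^\perp$ for $i\in S$, not all zero, such that

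$$\sum_{i\in S}\sum_{l=1}^sy^{(i)}_l\,\mathbf e_{\pi(i,l)}=0\quad\text{over }\mathbb F_2.$$

By shrinking $S$, we may assume that every $y^{(i)}$ is non-zero. Their supports then contain at least $3j$ positions $(i,l)$, and each value of $\pi$ occurs an even number of times among these positions. So at least $j':=\lceil3j/2\rceil$ of the $sj$ positions in $S\times[s]$ repeat the value of an earlier position in that set.

Given the earlier values, each position is a repeat with probability at most $sj/d$. Since $2s^2j\le d$, the probability of at least $j'$ repeats is at most

$$\binom{sj}{j'}\Big(\frac{sj}d\Big)^{j'}\le\Big(\frac{2s^2j}d\Big)^{3j/2}.$$

There are at most $(64esd/j)^j$ sets $S$ of size $j$. The total failure probability is at most

$$\sum_{j=1}^k\Big(500s^4\sqrt{j/d}\Big)^j\le\sum_{j\ge1}4^{-j}<1.$$

A map $\pi$ with the required property therefore exists. □
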